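# Nonlinear Rescaling on Planted Gaussian Linear Programs: the Cubic Law and the Onset of Quadratic Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate how many multiplier updates the Nonlinear Rescaling (NR) method with dynamic scaling needs on a random linear program before its quadratic convergence sets in. The program follows Todd's model, with a Gaussian matrix, $n$ variables, proportionally many passive constraints, and a planted nondegenerate solution with independent entries. The bounds hold with any prescribed probability $1-p$, with constants depending on $p$.

For a fixed penalty $k\ge1$ and any start within $O(\sqrt n)$ of the dual solution, the dual gap after $s$ updates is $O(n(ks)^{-3})$ and the quadratic phase begins after $O(n/k)$ updates, apart from $O(\ln\ln 3k)$ initial updates. Both orders are attained from suitable starting points. The same is true for the quadratic multiplier method.

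The proofs rest on a cubic growth law for the dual gap and a primal-dual error bound with constant $O(n)$. It also follows that the restarted Halpern primal-dual hybrid gradient method reduces an error of order $\sqrt n$ to $\varepsilon\sqrt n$ with $O(n\ln(1+1/(n\varepsilon)))$ matrix-vector products.

## 1 Introduction

It has been known since the 1970s that the quadratic multiplier method, which is the Quadratic Prox method for the dual problem [19], solves a linear program (LP) in finitely many updates with any fixed penalty [17], [11]. Smooth multiplier methods have a similar property when each scaling parameter is inversely proportional to its multiplier [24], [7]. For these methods finite termination is replaced by a quadratic rate [24], [6].

R. Polyak [18] showed that the Nonlinear Rescaling (NR) method with this "dynamic" scaling is an Interior Quadratic Prox method. For a wide class of transformations he obtained three estimates, in which $k$ is the penalty and $s$ is the number of updates:

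- $O((ks)^{-1/2})$ for the best constraint violation;
- $o((ks)^{-1})$ for the dual gap, under strict complementarity;
- a quadratic rate for an LP with a unique dual solution, when the dual kernel is finite at zero.

The quadratic estimate contains a Hoffman-type constant, and it says nothing until the gap is very small. Recent complexity bounds for multiplier methods depend on error bound constants of the same kind [14]. So the theory does not tell when the fast phase begins on a typical LP of a given size, or what happens before that.

For the simplex and interior point methods such questions have been studied on random problems [1], [4]. In this paper we study them for multiplier methods, in Todd's model [23] with a Gaussian $q\times n$ matrix and a planted nondegenerate solution. We assume that $q-n$ is comparable to $n$ and that the starting point is within $O(\sqrt n)$ of the solution. Unless stated otherwise, the results hold with probability $1-p$ and the constants depend on $p$.

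The closest earlier work is by Xiong [25], who analyzed the restarted primal-dual hybrid gradient (PDHG) method [5] in Todd's model. For Gaussian data his bound is $\tilde O(q^{2.5})$ iterations to settle on the optimal basis, followed by $O(\sqrt{qn}\ln\varepsilon^{-1})$ iterations. He also treats sub-Gaussian data and dimensions that are not proportional, which we do not.

Our first contribution describes the LP at all distances from its solution. The least dual gap at distance $r$ from the optimal vertex is of order $r^3/\sqrt n$ for $n^{-1/2}\lesssim r\lesssim n^{1/2}$. The sharpness of the vertex is felt only below this range. We deduce a primal-dual error bound whose constant has the exact order $n$.

Our second contribution is the rate of the NR method and of the quadratic multiplier method. After $O(\ln\ln 3k)$ initial updates, the dual gap is $O(n(ks)^{-3})$ and the dual error is $O(\sqrt n(ks)^{-1})$. For at least half of the iterates the constraint violation is $O(\sqrt n(ks)^{-2})$. The quadratic phase begins within $O(n/k)$ further updates. In this model the usual estimate, the initial distance divided by $k$ times the sharpness constant, has order $n^2/k$.

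The third contribution is a matching lower bound for the dual gap, the dual error and the number of updates, with the starting point chosen unfavorably. For a starting point fixed in advance we prove less. If the planted entries are half-normal, the quadratic method needs more than $tn/k$ updates with probability at least of order $1/t$, for $t\ge1$.

Finally, the error bound shows that PDHG with Halpern restarts [16] reaches the error $\varepsilon\sqrt n$ in $O(n\ln(1+1/(n\varepsilon)))$ iterations. The restart rule differs from the one in [25], and the term of order $n^{2.5}$ disappears. For $\varepsilon\ge1/n$ the bound is $O(1/\varepsilon)$, whatever the size of the problem.

The planted vertex lies exactly at the threshold of Gordon's comparison inequality [12], so a direct application of that inequality fails at small distances. We first factor out all active constraints except the $m$ with the smallest multipliers. This leaves an $m$-dimensional problem that is a constant factor away from the threshold, for each $m$. Factoring out all but a few vectors is an idea from the theory of almost square random matrices [20]. The passage from growth conditions to rates is standard for the Quadratic Prox method (see [8]). A cubic law for near-optimal solutions was predicted for random matching and traveling salesman problems by Aldous and Percus [3].

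The model is described in Section 2 and the methods in Section 3. Section 4 contains the growth law and the error bound. The rates are proved in Section 5 and the lower bounds in Section 6. Section 7 treats PDHG, and Section 8 lists open questions.

## 2 Statement of the Problem and Basic Assumptions

Let $A\in\mathbb R^{q\times n}$ and $c(x)=Ax-b$. We consider the problems

$$(\mathcal P)\quad \min\{(a,x)\mid c(x)\ge0\},\qquad\quad(\mathcal D)\quad\max\{(b,\lambda)\mid A^T\lambda=a,\ \lambda\ge0\}.$$

For fixed $\rho\ge1$ and $\beta\ge1$ we assume the following.

**A1:** $n/\rho\le q-n\le\rho n$, and the entries of $A$ are independent $N(0,1/n)$ variables.

**A2:** $B$ is a uniformly random $n$-element subset of $\{1,\dots,q\}$, with complement $N$. The vectors $\lambda^*$ and $u^*$ vanish on $N$ and on $B$, respectively. Given $B$, their other entries are independent and positive, and each such entry $\zeta$ satisfies
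$$t/\beta\le\Pr(\zeta\le t)\le\beta t,\qquad 0\le t\le1.$$
The triple $(B,\lambda^*,u^*)$ is independent of $A$. The data are $a=A^T\lambda^*$ and $b=Ax^*-u^*$, where $x^*$ is arbitrary.

Half-normal entries, that is, absolute values of standard normal variables, satisfy A2. Almost surely $x^*$ and $\lambda^*$ are the unique solutions of $(\mathcal P)$ and $(\mathcal D)$. For a dual feasible $\lambda$ and any $x$, the dual gap is

$$v(\lambda):=(b,\lambda^*-\lambda)=(u^*,\lambda)=(c(x),\lambda-\lambda^*).\tag{2.1}$$

We write $L$ for the range of $A$, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. An index set used as a subscript selects entries or rows.

Fix $p\in(0,1)$ and $R\ge1$. The letters $C,C_0,C_1,\dots$ denote constants $\ge1$ that depend only on $\rho,\beta,p,R$ and the transformation $\psi$ below. The value of $C$ may change from line to line, and $C_1,C_2$ are fixed within each proof. We assume throughout that $n$ exceeds such a constant.

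Starting points will lie within $R\sqrt n$ of the solution. For half-normal entries and a suitable $R$, the usual choice $\lambda^0=(1,\dots,1)$ does so with probability tending to one.

## 3 Nonlinear Rescaling – Basic Inequalities

Let $\psi:\mathbb R\to\mathbb R$ be twice continuously differentiable. We assume that, for some positive $\alpha,\mu,M$,

1° $\psi(0)=0$, $\psi'(0)=1$, $\psi'>0$ and $\psi''<0$;

2° $t\psi'(t)\le\alpha$ for $t>0$;

3° $\psi''(t)\ge-1/\mu$ for all $t$;

4° $\psi''(t)\le-1/M$ for $t\le0$.

These properties hold for the class $\Psi$ of [18]. They hold in particular for the exponential, logarithmic, hyperbolic, log-sigmoid and CHKS transformations extended by a quadratic branch. Property 3° is needed only for the lower bound, so the upper bounds also cover $\psi(t)=1-e^{-t}$.

Given $k>0$ and $\lambda^0>0$, the NR method with dynamic scaling is

$$x^{s+1}\in\arg\min_x\Big\{(a,x)-k^{-1}\sum_i(\lambda_i^s)^2\psi\big(kc_i(x)/\lambda_i^s\big)\Big\},\qquad
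\lambda_i^{s+1}=\lambda_i^s\,\psi'\big(kc_i(x^{s+1})/\lambda^s_i\big).\tag{3.1}$$

Given $\lambda^0\ge0$, the quadratic multiplier method is

$$x^{s+1}\in\arg\min_x\Big\{(a,x)+(2k)^{-1}\|(\lambda^s-kc(x))_+\|^2\Big\},\qquad \lambda^{s+1}=(\lambda^s-kc(x^{s+1}))_+.\tag{3.2}$$

In both cases the recession function of the objective equals $(\lambda^*,Az)$ when $Az\ge0$, and $+\infty$ otherwise. It is positive for $z\ne0$, so the minimizers exist. Their optimality conditions show that $\lambda^s$ is dual feasible for $s\ge1$.

Put $r_s=\|\lambda^s-\lambda^*\|$, and put $v_s=v(\lambda^s)$ when $\lambda^s$ is feasible. For a given step let $h=-kc(x^{s+1})$ and $\Delta=\lambda^{s+1}-\lambda^s$. By (2.1),

$$kv_{s+1}=(h,\lambda^*-\lambda^{s+1}),\qquad\text{and}\qquad k(v_s-v_{s+1})=(h,\Delta)\ \text{ if }\lambda^s\text{ is feasible}.\tag{3.3}$$

There is a constant $C_0$, depending only on $\psi$, such that both methods have the following properties.

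(i) $h_i\Delta_i\ge0$. In particular, $v_s$ does not increase.

(ii) If $\lambda_i^{s+1}>\lambda_i^s/2$, then $|h_i|\le C_0|\Delta_i|$.

(iii) If $\lambda_i^{s+1}\le\lambda_i^s/2$, then $h_i\le0$ and $|h_i|\lambda_i^{s+1}\le C_0\Delta_i^2$.

(iv) $|\Delta_i|\le C_0|h_i|$.

For (3.2) this is clear, because either $h_i=\Delta_i$, or $\lambda_i^{s+1}=0$ and $h_i\le\Delta_i\le0$.

For (3.1) put $t=-h_i/\lambda_i^s$, so that $\Delta_i=\lambda_i^s(\psi'(t)-1)$. Then (i) follows from 1°, and (iv) from 3°. Define $t_0>0$ by $\psi'(t_0)=1/2$. By 1° and 4°, $-\psi''$ is bounded away from zero on $(-\infty,t_0]$, which gives (ii). In case (iii) we have $t\ge t_0$ and $|h_i|\lambda_i^{s+1}=(\lambda_i^s)^2t\psi'(t)\le4\alpha\Delta_i^2$.

**Lemma 3.1** *For both methods,*

$$kv_{s+1}\le C_0r_s^2\quad(s\ge0),\qquad\quad kv_{s+1}^2\le C_0r_s^2\,(v_s-v_{s+1})\quad(s\ge1).\tag{3.4}$$

**Proof.** Let $T_i=h_i(\lambda_i^*-\lambda_i^{s+1})$ and $d_i=|\lambda_i^*-\lambda_i^s|$. Suppose that $T_i>0$. By (i), $\lambda_i^{s+1}$ lies between $\lambda_i^s$ and $\lambda_i^*$. Hence $|\Delta_i|\le d_i$ and $T_i\le|h_i|d_i$.

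We also have $T_i\le C_0|\Delta_i|d_i$. In case (ii) this is immediate, and in case (iii) it follows from $T_i\le|h_i|\lambda_i^{s+1}$. Therefore, for every $i$,
$$T_i\le C_0d_i^2,\qquad T_i\le(C_0h_i\Delta_i)^{1/2}d_i.$$
It remains to sum over $i$ and use (3.3) and the Cauchy–Schwarz inequality. ∎

The lemma does not require the dual kernel to be finite at zero, so the truncated logarithmic transformation is included.

## 4 Growth of the Dual Gap and the Error Bound

A *Gaussian* matrix or vector will mean one with independent $N(0,1)$ entries. We use four known facts.

**F1** [10]. A 1-Lipschitz function of a Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. For $l\ge m$, the singular values of an $l\times m$ Gaussian matrix are within $\sqrt m+t$ of $\sqrt l$ with probability at least $1-2e^{-t^2/2}$.

**F2** [13, Proposition 10.4], [21]. Let $G$ be a $(d-m)\times d$ Gaussian matrix with $4\le m\le d-2$. With probability at least $1-Ce^{-m}$, its pseudoinverse satisfies $\|G^+\|\le C\sqrt d/m$ and $\|G^+\|_F\le C\sqrt{d/m}$, where $C$ is absolute. For a $d\times d$ Gaussian matrix, $\Pr(\|G^{-1}\|\ge t\sqrt d)\le2.35/t$.

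**F3** (Gordon's inequality [12], in the form given in [22]). Let $W,g,g'$ be independent and Gaussian, let $f$ be continuous, and let $y,z$ range over compact sets. Then
$$\Pr\Big(\min_y\max_z\,[(y,Wz)+f(y)]<t\Big)\le2\Pr\Big(\min_y\max_z\,[\|y\|(g,z)+\|z\|(g',y)+f(y)]\le t\Big).$$

**F4** (Sudakov–Fernique inequality [2, Theorem 2.2.3]). If two bounded Gaussian processes have equal means and $\mathbb E(X_\iota-X_{\iota'})^2\le\mathbb E(Y_\iota-Y_{\iota'})^2$ for all indices, then $\mathbb E\sup X\le\mathbb E\sup Y$.

By F1 and A1, with probability tending to one,

$$\|x\|/C\le\|Ax\|\le C\|x\|\qquad\text{for all }x.\tag{4.1}$$

Let $\chi(t)=\mathbb E(g_1-t)_+^2$, where $g_1$ is standard normal. Note that $\chi(0)=1/2$. The constants in the next two lemmas do not depend on $p$.

**Lemma 4.1** *Let $\kappa\in\mathbb R^l_+$ satisfy $\sum_i\chi(\kappa_i)\le0.6m$. Each of the following statements holds with probability at least $1-Ce^{-m/C}$.*

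*(a) For an $l\times m$ Gaussian matrix $W$,*
$$\|W^Ty\|+(\kappa,y)\ge0.1\sqrt m\,\|y\|\qquad\text{for all }y\ge0.$$

*(b) For an $l\times d$ Gaussian matrix $W$ and a fixed $d\times d$ matrix $Q$,*
$$\|QW^Ty\|\le\big(\|Q\|_F+2\sqrt m\,\|Q\|\big)\|y\|+\|Q\|(\kappa,y)\qquad\text{for all }y\ge0.$$

**Proof.** Let $y$ range over nonnegative unit vectors and $z$ over unit vectors.

(a) Apply F3 with $f(y)=(\kappa,y)$. The min-max on the right is at least $\|g\|-\|(-g'-\kappa)_+\|$. The second norm has mean at most $\sqrt{0.6m}<0.8\sqrt m$. By F1, with the required probability the first norm exceeds $0.95\sqrt m$ and the second is below $0.85\sqrt m$.

(b) Put $w=Q^Tz$ and consider
$$X_{y,z}=(y,Ww)-\|Q\|(\kappa,y),\qquad Y_{y,z}=(g,w)+\|Q\|(g'-\kappa,y).$$
The identity
$$\|yw^T-y'w'^T\|_F^2=\|w-w'\|^2+(w,w')\|y-y'\|^2$$
shows that F4 applies. Hence $\mathbb E\sup X\le\|Q\|_F+\sqrt m\|Q\|$. Since $\sup X$ is a $\|Q\|$-Lipschitz function of $W$, the claim follows from F1. ∎

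**Lemma 4.2** *Let $\zeta_1,\dots,\zeta_d$ be the positive entries of $\lambda^*$ or of $u^*$. Let $\Gamma=20\beta\rho$ and $1\le m\le n/\Gamma$. With probability at least $1-Ce^{-m/C}$, at least $m$ of the $\zeta_i$ do not exceed $2\beta\rho m/n$, and*
$$\sum_i\chi(\Gamma n\zeta_i/m)\le0.1m.$$

**Proof.** We have $n/\rho\le d\le\rho n$. The expected number of $\zeta_i\le2\beta\rho m/n$ is therefore at least $2m$. Conditioning on $g_1$, we find
$$\mathbb E\chi(\Gamma n\zeta_i/m)\le\frac{\beta m}{\Gamma n}\,\mathbb E(g_1)_+^3\le\frac{\beta m}{\Gamma n}.$$
So the sum has mean at most $m/20$, and its terms are independent and lie in $[0,1/2]$. Both claims follow from Chernoff's bound. ∎

The next lemma is the main step. It treats the primal and dual problems together.

**Lemma 4.3** *Let $(y^*,w^*,K)$ be either $(\lambda^*,u^*,L^\perp)$ or $(u^*,\lambda^*,L)$. With probability at least $1-p$, for all $y\ge0$ and all $\delta\in(0,1]$,*

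$$\|y-y^*\|\le C\Big(\frac{\operatorname{dist}(y-y^*,K)}{\delta}+\delta\sqrt n+\frac{(w^*,y)}{\delta^2\sqrt n}\Big),\tag{4.2}$$

$$\|y-y^*\|\le C\big(n\operatorname{dist}(y-y^*,K)+n^{3/2}(w^*,y)\big).\tag{4.3}$$

**Proof.** Let $J$ be the support of $y^*$ and $d=|J|$. In both cases $K$ is a uniformly distributed subspace of codimension $d$, independent of $y^*$ and $w^*$. We may therefore take $K=\ker G^T$, where $G$ is a $q\times d$ Gaussian matrix. Put $f=G^T(y-y^*)$. By F1, with probability tending to one,
$$\|f\|\le C\sqrt n\operatorname{dist}(y-y^*,K)\qquad\text{for all }y.$$

1) Fix an integer $m$ with $4\le m\le n/\Gamma$. Each assertion in this step holds with probability at least $1-Ce^{-m/C}$, with $C$ independent of $p$.

Let $S\subset J$ index the $m$ smallest positive entries of $y^*$. Put $J'=J\setminus S$, and let $I$ be the complement of $J'$ in $\{1,\dots,q\}$. Define $\kappa=(\Gamma n/m)w_I^*$, which vanishes on $S$. Lemma 4.2 gives
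$$\sum_{i\in I}\chi(\kappa_i)\le0.5m+0.1m,\qquad\|y_I^*\|\le Cm^{3/2}/n.$$
Also $(\kappa,y_I^*)=0$.

Condition on $y^*$, $w^*$ and $G_{J'}$. Let the columns of $V$ and $U$ be orthonormal bases of the kernel and the row space of $G_{J'}$. Then $W=G_IV$ and $W'=G_IU$ are Gaussian, and $W$ has $m$ columns. With $Q=(G_{J'}U)^{-T}$, the definition of $f$ gives

$$W^Ty_I=V^Tf+W^Ty_I^*,\qquad (y-y^*)_{J'}=Q\big(U^Tf-W'^Ty_I+W'^Ty_I^*\big).\tag{4.4}$$

Set
$$D=\|f\|+m^2/n+(n/m)(w^*,y).$$
Then $\sqrt m\|y_I^*\|\le CD$ and $(\kappa,y_I)\le CD$. Lemma 4.1(b), applied with the identity matrix, gives $\|W^Ty_I^*\|\le3\sqrt m\|y_I^*\|$. Lemma 4.1(a) and the first equation in (4.4) now give $\sqrt m\|y_I\|\le CD$.

By F2, $\|Q\|\le C\sqrt n/m$ and $\|Q\|_F\le C\sqrt{n/m}$. Apply Lemma 4.1(b) to $Q$ and $W'$, at the vectors $y_I$ and $y_I^*$. The second equation in (4.4) then gives $\|(y-y^*)_{J'}\|\le CD\sqrt n/m$. Since $1/\sqrt m\le\sqrt n/m$, we conclude that
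$$\|y-y^*\|\le CD\sqrt n/m\qquad\text{for all }y\ge0.$$
This is (4.2) for $\delta=m/n$.

2) Choose a constant $m_0$ such that the failure probabilities in step 1, summed over $m\ge m_0$, are less than $p/4$. Every $\delta\in[1/n,1]$ is within a constant factor of some $m/n$ with $m_0\le m\le n/\Gamma$. Hence (4.2) holds for all such $\delta$.

3) Deleting rows does not increase the singular values. Taking $m=m_0$ and using F2, we obtain, outside a further event of probability $p/4$,

$$\|G_J^{-1}\|_F^2\le\|G_{J'}^+\|_F^2+m_0\|G_J^{-1}\|^2\le Cn.\tag{4.5}$$

Let $g_j^T$ be the $j$-th row of $G$. Then $(y-y^*)_J=G_J^{-T}\big(f-\sum_{j\notin J}y_jg_j\big)$, so
$$\|y-y^*\|\le C\sqrt n\,\|f\|+(w^*,y)\max_{j\notin J}\frac{1+\|G_J^{-T}g_j\|}{w_j^*}.$$
By A2 and the union bound, the conditional probability given $G_J$ that the maximum exceeds $t$ is at most $\beta\rho n(1+\|G_J^{-1}\|_F)/t$. This is less than $p/4$ for $t=Cn^{3/2}$, which proves (4.3). Finally, (4.3) implies (4.2) for $\delta<1/n$. ∎

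We measure primal-dual optimality by the merit function
$$\nu(x,\lambda)=\|A^T\lambda-a\|+\|\min\{\lambda,c(x)\}\|,$$
where the minimum is taken componentwise.

**Theorem 4.4** *If A1 and A2 are satisfied, then the following statements hold with probability at least $1-p$.*

*1) Every dual feasible $\lambda$, with $v=v(\lambda)$, satisfies*
$$\|\lambda-\lambda^*\|\le C\min\{n^{3/2}v,\ n^{1/6}v^{1/3}+n^{-1/2}v\}.\tag{4.6}$$

*2) For every integer $m$ with $C\le m\le n/C$ there is a dual feasible $\lambda>0$ such that*
$$\|\lambda-\lambda^*\|\ge\frac{m}{C\sqrt n},\qquad v(\lambda)\le\frac{Cm^3}{n^2}.\tag{4.7}$$

*3) For all $x\in\mathbb R^n$ and $\lambda\in\mathbb R^q$, with $r=\|x-x^*\|+\|\lambda-\lambda^*\|$,*
$$\Phi(r):=\min\Big\{\sqrt n,\ \frac rn+\frac{r^2}{\sqrt n}\Big\}\le C\,\nu(x,\lambda).\tag{4.8}$$

**Proof.** We use (4.1) and both cases of Lemma 4.3, with $p/4$ in place of $p$.

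1) Here $\lambda-\lambda^*\in L^\perp$. Apply (4.3), and apply (4.2) with $\delta=\min\{1,(v/n)^{1/3}\}$ if $v>0$.

2) Fix $m\le n/\Gamma$. Each assertion below holds with probability at least $1-Ce^{-m/C}$, so a union bound over large $m$ will finish the proof.

Let $S\subset N$ index the $m$ smallest positive entries of $u^*$, and condition on $\lambda^*$ and $u^*$. The vectors of $L^\perp$ supported on $B\cup S$ form a uniformly distributed $m$-dimensional subspace of $\mathbb R^{B\cup S}$. We represent it as the range of an $(n+m)\times m$ Gaussian matrix $W$.

Put $\kappa=(\Gamma n/m)\lambda^*_{B\cup S}$. By Lemmas 4.2 and 4.1(a),
$$\max_{\|z\|\le1}(y,Wz+\kappa)\ge0.1\sqrt m\|y\|\ge0.1\sum_{i\in S}y_i\qquad\text{for all }y\ge0.$$
The minimax theorem, with $y$ in the unit simplex, gives $z$ such that $\|z\|\le1$, $Wz+\kappa\ge0$, and $(Wz)_i\ge0.1$ for $i\in S$. Hence
$$\lambda=\lambda^*+\frac m{\Gamma n}Wz$$
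is dual feasible.

By F1, $\|W_S\|\le3\sqrt m$ and the least singular value of $W$ is at least $\sqrt n/2$. Therefore $\|z\|\ge1/30$ and $\|\lambda-\lambda^*\|\ge m/(60\Gamma\sqrt n)$. Since $u_i^*\le Cm/n$ on $S$,
$$v(\lambda)\le\frac m{\Gamma n}\,\|u_S^*\|\,\|W_S\|\le\frac{Cm^3}{n^2}.$$
A strictly positive dual feasible point exists, because $\lambda_B^*>0$ and $A_B$ is invertible. Moving $\lambda$ slightly toward it makes $\lambda$ positive and preserves (4.7) with a larger constant.

3) Let $\nu=\nu(x,\lambda)$, and put
$$\lambda'=\lambda-\min\{\lambda,c(x)\},\qquad u'=c(x)-\min\{\lambda,c(x)\}.$$
These vectors are nonnegative and complementary. We have $\operatorname{dist}(u'-u^*,L)\le\nu$, and $\operatorname{dist}(\lambda'-\lambda^*,L^\perp)\le C\nu$ by (4.1).

Put $r'=\|\lambda'-\lambda^*\|+\|u'-u^*\|$. Decomposing along $L$ and $L^\perp$, we find
$$(u^*,\lambda')+(\lambda^*,u')=-(u'-u^*,\lambda'-\lambda^*)\le C\nu r'.$$
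Adding the two cases of Lemma 4.3 gives, for all $\delta\in(0,1]$,
$$r'\le C_1\Big(\frac\nu\delta+\delta\sqrt n+\frac{\nu r'}{\delta^2\sqrt n}\Big),\qquad r'\le C_1n\nu\,(1+\sqrt n\,r').$$

If $r'>2C_1\sqrt n$, the first inequality with $\delta=1$ gives $\sqrt n\le C\nu$. If $0<r'\le2C_1\sqrt n$, the choice $\delta=r'/(2C_1\sqrt n)$ gives $r'^2/\sqrt n\le C\nu$. In this case also $r'/n\le C\nu$. For $r'\le n^{-1/2}$ this follows from the second inequality, and otherwise from $r'/n\le r'^2/\sqrt n$. Thus $\Phi(r')\le C\nu$ in all cases.

By (4.1), $r\le C(r'+\nu)$. If $\nu\le r'$, then $\Phi(r)\le C\Phi(r')\le C\nu$. If $\nu>r'$, then $\Phi(r)\le2r\le C\nu$. ∎

Parts 1) and 2) are the cubic law. Taking $m$ constant, they also show that the sharpness constant $\inf v(\lambda)/\|\lambda-\lambda^*\|$ has order $n^{-3/2}$.

## 5 Rate of Convergence

Let $s_k=2+2\lceil3\ln\ln3k\rceil$.

**Theorem 5.1** *If A1 and A2 are satisfied, then with probability at least $1-p$ the following statements hold for both methods (3.1) and (3.2), all $k\ge1$, and all starting points with $r_0\le R\sqrt n$.*

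*1) For $s\ge s_k$,*
$$v_s\le\frac{Cn}{(ks)^3},\qquad\|\lambda^s-\lambda^*\|\le\frac{C\sqrt n}{ks}.$$

*2) For $s\ge s_k$ and at least half of the indices $j\in\{s+1,\dots,2s\}$,*
$$\|(-c(x^j))_+\|\le\frac{C\sqrt n}{(ks)^2},\qquad\|x^j-x^*\|\le\frac{C\sqrt n}{ks}.$$

*3) There is $s^*\le C(s_k+n/k)$ such that*
$$v_{s^*+l}\le kn^{-3}\,2^{-2^l},\qquad l=0,1,\dots$$
*For the method (3.2), $\lambda^{s^*+1}=\lambda^*$.*

**Proof.** We work on the event where (4.1), Lemma 4.3 and Theorem 4.4 hold.

1) By (3.4), $v_s\le v_1\le Cn/k\le Cn$ for $s\ge1$. Hence (4.6) gives $r_s\le Cn^{1/6}v_s^{1/3}$. In terms of $\omega_s=k^3v_s/n$, Lemma 3.1 reads
$$\omega_1\le Ck^2,\qquad\omega_{s+1}\le C_1\omega_s^{2/3},\qquad\omega_{s+1}^2\le C_1\omega_s^{2/3}(\omega_s-\omega_{s+1}).$$
The first two inequalities imply $\omega_s\le C_1^3(Ck^2)^{(2/3)^{s-1}}$. Thus $\omega_s\le C_2$ for $s\ge s_k/2$.

Let $s\ge s_k/2$ and $\omega_{s+1}>0$. If $\omega_{s+1}\le\omega_s/2$, then
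$$\omega_{s+1}^{-1/3}-\omega_s^{-1/3}\ge(2^{1/3}-1)C_2^{-1/3}.$$
Otherwise the third inequality gives $\omega_s-\omega_{s+1}\ge\omega_s^{4/3}/(4C_1)$. By convexity,
$$\omega_{s+1}^{-1/3}-\omega_s^{-1/3}\ge\tfrac13\omega_s^{-4/3}(\omega_s-\omega_{s+1})\ge\frac1{12C_1}.$$
Summation gives $\omega_s\le Cs^{-3}$ for $s\ge s_k$, and both estimates follow.

2) Put $\delta=1/(ks)$. At least half of the indices $j$ satisfy $v_{j-1}-v_j\le2v_s/s$. For the step leading to such a $j$, (3.3) and part 1) give
$$(h,\Delta)/k\le C\delta^3n,\qquad(h,\Delta)/k^2\le C\delta^4n.$$
Let $y_i=c_i(x^j)$ for the indices in case (iii), and $y_i=0$ for the others. Then $y\ge0$, and by (ii)
$$\|c(x^j)-y\|^2\le C_0(h,\Delta)/k^2\le C\delta^4n.$$
This bounds the constraint violation. It also gives $\operatorname{dist}(y-u^*,L)\le C\delta^2\sqrt n$.

In case (iii) we have $\lambda_i^j\le|\Delta_i|$, so $(\lambda^j,y)\le(h,\Delta)/k$. By (2.1) and part 1),
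$$(\lambda^*,y)=(\lambda^j,y)+(\lambda^*-\lambda^j,\,y-c(x^j))-v_j\le C\delta^3n.$$
The primal case of (4.2) now gives $\|y-u^*\|\le C\delta\sqrt n$. Hence $\|A(x^j-x^*)\|\le C\delta\sqrt n$, and we apply (4.1).

3) By (4.6), $r_s\le Hv_s$ for $s\ge1$, where $H=Cn^{3/2}$. In terms of $\vartheta_s=C_0H^2v_s/k$, Lemma 3.1 reads
$$\vartheta_{s+1}\le\vartheta_s^2,\qquad\vartheta_{s+1}^2\le\vartheta_s^2(\vartheta_s-\vartheta_{s+1}).$$
If $\vartheta_s>1/2$, then $\vartheta_s-\vartheta_{s+1}\ge1/4$. This is clear when $\vartheta_{s+1}\le\vartheta_s/2$, and otherwise it follows from the second inequality.

At $s=s_k+\lceil n/k\rceil$, part 1) gives $v_s\le Cn^{-2}$, that is, $\vartheta_s\le Cn/k$. So $\vartheta_{s^*}\le1/2$ for some $s^*\le C(s_k+n/k)$. Repeated squaring gives the stated estimate.

For (3.2), the indices with $\lambda_i^{s+1}=0$ contribute nonpositive terms to the first formula in (3.3), and $h_i=\Delta_i$ for the others. Therefore
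$$kv_{s+1}\le\|\Delta\|r_{s+1}\le H\|\Delta\|v_{s+1}.$$
If $v_{s+1}>0$, then $kv_s\ge(h,\Delta)\ge\|\Delta\|^2\ge k^2/H^2$, so $\vartheta_s\ge1$. This is impossible for $s=s^*$. ∎

## 6 Lower Bounds

We first show that the dual estimates of Theorem 5.1, which are uniform in the starting point, have the right order.

**Theorem 6.1** *If A1 and A2 are satisfied, then the following holds with probability at least $1-p$. For all $k\ge1$ and $s\ge1$ with $ks\le n/C$, there is a dual feasible $\lambda^0>0$ with $r_0\le\sqrt n$ from which both methods satisfy*
$$\|\lambda^j-\lambda^*\|\ge\frac{\sqrt n}{Cks},\qquad v_j\ge\frac n{C(ks)^3},\qquad j=0,\dots,s.$$

**Proof.** Let $C_1$ be the constant in Theorem 4.4. Take $m=\lfloor n/(C_2ks)\rfloor$, where $C_2\ge4C_0C_1^3$. This $m$ is admissible in (4.7) if $ks\le n/(2C_1C_2)$. Let $\lambda^0$ be the corresponding point. Then $v_0\le C_1n/C_2^3$, so (4.6) gives $r_0\le\sqrt n$ when $C_2$ is large enough.

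By (i), (iv) and (3.3), $\|\lambda^{j+1}-\lambda^j\|^2\le C_0k(v_j-v_{j+1})$. Hence, for $j\le s$,
$$\|\lambda^j-\lambda^0\|^2\le C_0ks\,v_0\le\frac{C_0C_1m^2}{C_2n}\le\frac{r_0^2}4.$$
Thus $r_j\ge r_0/2\ge\sqrt n/(Cks)$. Since $v_j\le n$, the bound on $v_j$ follows from (4.6). ∎

In particular, for $k\le n/C$ the gap can still be of order $n^{-2}$ after about $n/(Ck)$ updates. The term $n/k$ in Theorem 5.1 therefore cannot be reduced.

**Remark 6.1.** For (3.2) with $k=1$ we have
$$\nu(x^j,\lambda^j)^2\le\|\lambda^j-\lambda^{j-1}\|^2\le v_{j-1}-v_j.$$
On the trajectory above $v_0\le Cn/s^3$. So some iterate has $\nu\le C\sqrt n/s^2$ and error at least $\sqrt n/(Cs)$. Thus (4.8) has the right order at these distances. Taking $s$ of order $n$ shows that the error bound constant has the exact order $n$.

For the quadratic method we can also treat a starting point fixed in advance.

**Theorem 6.2** *Let A1 and A2 hold with half-normal entries. Fix $\lambda^0\ge0$ and $k>0$, and let $\bar s$ be the first index at which the method (3.2) reaches $\lambda^*$. There is $C$, depending only on $\rho$, such that*
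$$\Pr(\bar s>tn/k)\ge\frac1{Ct}\qquad\text{for all }t\ge1.$$

**Proof.** We pair problems whose objectives are very close but whose solutions are different vertices.

1) Let $\xi$ be the projection of $u^*$ on $L^\perp$. In (3.2), $\lambda^{s+1}$ is the projection of $\lambda^s+kb$ on the dual feasible set [19]. Replacing $b$ by $-\xi$ does not change this projection. So for given $A$ and $a$, the iterate $\lambda^s$ is a $ks$-Lipschitz function of $\xi$.

Given $A$, the pair $(a,\xi)$ determines $(B,\lambda^*,u^*)$. The maps $\lambda_B^*\mapsto a$ and $u_N^*\mapsto\xi$ have Jacobians $|\det A_B|$ and $|\det A_B|/\det(A^TA)^{1/2}$. Hence $(a,\xi)$ has a density on $\mathbb R^n\times L^\perp$ proportional to

$$(\det A_B)^{-2}\exp\big(-(\|\lambda^*\|^2+\|u^*\|^2)/2\big).\tag{6.1}$$

2) Condition on $B$ and fix $j\in N$. Let $\eta\in L^\perp$ be supported on $B\cup\{j\}$, with $\eta_j=1$. Let $\theta=\min\{\lambda_l^*/|\eta_l|:\eta_l<0\}$, attained at the almost surely unique index $i$. We claim that, with probability at least $0.9$,

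$$\frac1{C_1}\le n\theta,\ \frac{\|\eta\|}{\sqrt n},\ |\eta_i|\le C_1,\qquad\|A_B^{-1}\|_F\le C_1n,\qquad\|A_B^{-1}e_i\|\le C_1\sqrt n,\tag{6.2}$$

where $e_i$ is a coordinate vector.

The vector $\eta$ is distributed as $g/g_j$, with $g$ Gaussian in $\mathbb R^{B\cup\{j\}}$. Together with (4.5), this shows that the following hold with probability at least $0.97$:

- $\sqrt n/C\le\|\eta\|\le C\sqrt n$;
- at least $n/4$ entries of $\eta$ are below $-1/C$;
- $\|A_B^{-1}\|_F\le Cn$.

For such $A$ and fixed $\gamma>0$, A2 gives $\Pr(n\theta<\gamma)\le C\gamma$ and $\Pr(n\theta>\gamma)\le e^{-\gamma/C}$. Hence $1/C\le n\theta\le C$ with conditional probability at least $0.97$.

Call $l\in B$ bad if $|\eta_l|\notin[1/C_1,C_1]$ or $\|A_B^{-1}e_l\|>C_1\sqrt n$. By the Cauchy–Schwarz inequality,
$$\sum_{l\text{ bad}}|\eta_l|\le\frac{n+\|\eta\|^2+n^{-1/2}\|\eta\|\,\|A_B^{-1}\|_F}{C_1}\le\frac{Cn}{C_1}.$$
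The probability that $n\theta\le C$ and $i$ is bad is at most $C/n$ times this sum. Taking $C_1$ large proves the claim.

3) Define
$$z=\frac{2A_B^{-1}\eta_B}{\|\eta\|^2}+\frac{A_B^{-1}e_i}{|\eta_i|},\qquad\lambda'=\lambda^*+\theta\eta,\qquad u'=u^*+u_j^*\Big(Az-\frac{2\eta}{\|\eta\|^2}\Big).$$
Under (6.2), $\|z\|\le C\sqrt n$. Using $(Az,\eta)=0$, we find
$$u_B'=\frac{u_j^*}{|\eta_i|}e_i,\qquad u_j'=0,\qquad u_l'=u_l^*+u_j^*(Az)_l\quad\text{for }l\in N\setminus\{j\}.$$

For small $\varepsilon>0$, let $E_j$ be the event that $u_j^*\le\varepsilon/n$ and the following conditions hold:

- (6.2) and (4.1);
- $\|\lambda^*\|+\|u^*_{N\setminus\{j\}}\|\le C\sqrt n$;
- $u_l^*>(\varepsilon/n)(C_1+|(Az)_l|)$ for all $l\in N\setminus\{j\}$.

The vector $z$ depends only on $\lambda^*$ and the rows indexed by $B\cup\{j\}$. Given these, and under (6.2), each $(Az)_l$ in the last condition is normal with variance at most $C$. So that condition fails with conditional probability at most $C\varepsilon$. The three conditions are independent of $u_j^*$. Hence $\Pr(E_j)\ge\varepsilon/(Cn)$ for $\varepsilon\le1/C$.

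On $E_j$, the smallest positive entry of $u^*$ has index $j$. The events $E_j$ are therefore disjoint, and their union $E$ has probability at least $\varepsilon/C$.

4) On $E_j$ the pair $(\lambda',u')$ is strictly complementary, with basis $B'=B\cup\{j\}\setminus\{i\}$. It solves the problem with data $(A,a,\xi')$, where
$$\xi'=\xi-2u_j^*\eta/\|\eta\|^2.$$
Since $(\xi,\eta)=u_j^*$, the point $\xi'$ is the reflection of $\xi$ in $\eta^\perp$.

The smallest positive entry of $u'$ has index $i$. Thus $\xi'$ determines $B'\cup\{i\}$, then the line spanned by $\eta$, and then $\xi$. For fixed $(A,a)$, the map $\xi\mapsto\xi'$ is therefore injective on $E$. It consists of finitely many reflections, so it preserves Lebesgue measure.

We have $|\det A_{B'}|=|\eta_i||\det A_B|$ and $\|\lambda'-\lambda^*\|+\|u'-u^*\|\le C/\sqrt n$. Hence the map changes the density (6.1) by at most a constant factor.

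5) By (6.2), $\|\xi'-\xi\|\le C\varepsilon n^{-3/2}$, whereas $\|\lambda'-\lambda^*\|\ge1/(C\sqrt n)$. By step 1, if $ks\le n/(C_2\varepsilon)$ with $C_2$ large, the iterate $\lambda^s$ cannot be optimal for both problems. So the map sends $E\cap\{\bar s\le s\}$ into $\{\bar s>s\}$. By step 4, $\Pr(E)\le C\Pr(\bar s>s)$. It remains to take $\varepsilon=1/(C_2t)$ and $s=\lfloor tn/k\rfloor$. ∎

It follows that $\mathbb E\bar s=\infty$. So the bound on the number of updates cannot hold in expectation, and its constant must depend on $p$.

## 7 The Linearized Multiplier Method

Each update in (3.1) or (3.2) requires an unconstrained minimization. The PDHG method [9] replaces it by one explicit step. For $z=(x,\lambda)$ and $\tau=1/(2\|A\|)$, define $Tz=(x^+,\lambda^+)$ by
$$x^+=x-\tau(a-A^T\lambda),\qquad\lambda^+=\big(\lambda-\tau c(2x^+-x)\big)_+.$$
Equivalently, $\lambda^+\ge0$ and there is $u\ge0$ such that $(u,\lambda^+)=0$ and

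$$\tau\begin{pmatrix}a-A^T\lambda^+\\c(x^+)-u\end{pmatrix}=P(z-Tz),\qquad P=\begin{pmatrix}I&\tau A^T\\\tau A&I\end{pmatrix}.\tag{7.1}$$

The eigenvalues of $P$ lie in $[1/2,3/2]$. By (7.1), $T$ is the resolvent of a monotone operator in the norm $\|z\|_P=(z,Pz)^{1/2}$. It is therefore nonexpansive in this norm, and it fixes $z^*=(x^*,\lambda^*)$.

Let $\sigma(z)=\|z-Tz\|_P$. We use a restarted Halpern scheme, as in Lu and Yang [16]. A cycle starting at $z^0$ computes
$$z^{j+1}=\frac1{j+2}z^0+\frac{j+1}{j+2}Tz^j.$$
It ends at the first $j$ with $\sigma(z^j)\le\sigma(z^0)/2$, and the next cycle starts at $z^j$. Each iteration costs a bounded number of products with $A$ and $A^T$.

**Theorem 7.1** *If A1 and A2 are satisfied, then the following holds with probability at least $1-p$. For every starting point within $R\sqrt n$ of $z^*$ and every $\varepsilon\in(0,1]$, all iterates after the first*
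$$Cn\ln\Big(1+\frac1{n\varepsilon}\Big)$$
*satisfy $\|z-z^*\|\le\varepsilon\sqrt n$.*

**Proof.** By nonexpansiveness, no iterate is farther from $z^*$ in the $P$-norm than the start of its own cycle or of any earlier cycle. Thus, for every iterate $z$, the quantities $\|z-z^*\|$, $\|Tz-z^*\|$ and $\sigma(z)$ are at most $C\sqrt n$.

Since $\min\{\lambda^+,u\}=0$, (7.1) gives $\nu(Tz)\le C\sigma(z)$. Applying (4.8) at $Tz$, we obtain

$$\|z-z^*\|_P\le C\min\{n\sigma(z),\ n^{1/4}\sigma(z)^{1/2}\}.\tag{7.2}$$

Lieder [15] proved that the Halpern iteration of a nonexpansive map satisfies $\sigma(z^j)\le2\|z^0-z^*\|_P/(j+1)$. By (7.2), a cycle that starts with residual $\sigma$ therefore takes at most
$$C\min\{n,\ n^{1/4}\sigma^{-1/2}\}$$
iterations.

It suffices to count the cycles that start at $P$-distance more than $\varepsilon\sqrt n/2$ from $z^*$. By (7.2), they have
$$\sigma\ge C^{-1}\max\{\varepsilon^2\sqrt n,\ \varepsilon/\sqrt n\}.$$
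The residual is at least halved in each cycle. Summing a geometric series bounds the total by $C/\varepsilon$, which proves the theorem for $\varepsilon\ge1/n$.

Let $\varepsilon<1/n$. The cycles with $\sigma\ge n^{-3/2}$ take at most $Cn$ iterations in all. There are at most $C+\log_2(1/(n\varepsilon))$ other cycles to count, and each takes at most $Cn$ iterations. ∎

## 8 Concluding Remarks

On a large planted Gaussian LP, a multiplier method with a fixed penalty passes through two stages. In the first, the dual gap grows like the cube of the distance to the solution, and the error per coordinate obeys a bound that does not depend on $n$. In the second, the sharpness of the optimal vertex produces quadratic or finite convergence. For the least favorable starts, the change occurs when $ks$ has order $n$. The choice of transformation satisfying 1°–4° affects only the constants.

Several questions remain open. We have not proved a lower bound for the NR method from a prescribed start such as $(1,\dots,1)$, because Theorem 6.2 uses the nonexpansiveness of the Quadratic Prox. We do not know whether Theorem 7.1 is optimal among all methods based on matrix-vector products. Finally, Lemma 4.3 uses the rotation invariance of $A$ and the proportionality of $q-n$ and $n$. It would be of interest to find the corresponding law for sparse or sub-Gaussian matrices and for degenerate solutions.
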